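# Test-time augmentation can be done in weight space

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a network over a symmetry group $G$ improves its predictions, but multiplies the cost of inference by $|G|$. Bökman and Kahl raised the possibility of obtaining this gain by merging a network with a transformed copy of itself. We prove that this can be done for ReLU-networks of any fixed depth with Gaussian inputs, under explicit conditions on the weights and mean pre-activations. We first show that such a network with equivariance error $\varepsilon$ lies within $O(\varepsilon)$ of a layerwise equivariant network in weight space, with a constant independent of the width and the group. For finite groups and readouts of bounded operator norm, we then construct a layerwise equivariant network with $1+o(1)$ times as many neurons that reproduces the group average up to $o(\varepsilon)$. Both bounds have an additive term that vanishes as the individual weights become small. Near a layerwise equivariant network, within a radius independent of the width, plain weight averaging suffices. If the excess risk is of order $\varepsilon^2$, the GCNN barrier is then negative and equals $-(1+o(1))\varepsilon^2$.

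## 1 Introduction

A network trained on symmetric data is usually close to equivariant, but not exactly so. The remaining error can be removed by test-time augmentation, which evaluates the network on all transformed inputs and averages the results. For the square loss this always helps [9]. It also produces a layerwise equivariant network, but one that is $|G|$ times wider than the original.

The experiments of Bökman and Kahl [6] suggest that most of this width is unnecessary. In their CNNs, many filters already have a mirrored twin. They align a network with its flipped copy, average the weights, and call the resulting loss of performance the *GCNN barrier*. Their work leaves two questions.

**(Q1)** Does a small equivariance error force a deep ReLU-network to be close to layerwise equivariant?

**(Q2)** Can the barrier be negative, so that merging performs test-time augmentation in weight space?

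We answer both positively for a class of networks that we call regular. The second question needs a quantitative answer to the first. Merging introduces an error of its own, which has to be small compared with the equivariance error being removed. Knowing that the weight mismatch tends to zero with the equivariance error is not enough for this. We prove that it does so at a *linear* rate (Theorem 2.5).

Our main contribution is Theorem 3.1. It shows that the full gain of test-time augmentation is asymptotically attained by one layerwise equivariant network of the original depth and almost the original width.

### 1.1 Related work

**Layerwise equivariance.** Group convolutional networks (GCNNs) [8] are layerwise equivariant by design. Exact equivariance is known to force a layerwise structure in shallow ReLU-networks [1, 6] and in the first layer of certain models [17]. Shahverdi et al. [22] treat all depths under an identifiability assumption, and note that the ReLU case is difficult and that the approximate phenomenon is unexplained. For two-layer networks, Chen et al. [7] compensate for layerwise equivariance by multiplying the width by $|G|$, or by two for exactly invariant functions. Bounds from layerwise errors to the end-to-end error appear in [4]. We need the converse direction.

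**Recovering weights from functions.** Exact identifiability of deep ReLU-networks is studied in [13, 20, 21]. Stable identifiability fails in general [19], and holds for restricted shallow networks in a Sobolev norm [5]. Yamins and Nayebi [24] obtain approximate neuron alignment with constants that depend on a compact family of networks. Derivative tensors have been used to recover shallow [16] and smooth deep [11] networks, and we build on this idea. The principle that small tensor contractions produce Gaussian behaviour comes from the theory of Wiener chaos [18]. Our rounding of permutations to a group action is a geometric version of the flexible stability of Becker and Chapman [3].

**Merging networks.** Merging modulo permutations is studied in [2, 10]. The Taylor argument relating weight averaging to ensembling appears in [15]. It assumes that the weights are close and does not compare its remainder with the gain from ensembling. Partial merging was proposed in [23]. Our sampled correction is a control variate, as in multilevel Monte Carlo [12].

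### 1.2 Limitations

The inputs are Gaussian and the depth is fixed. We do not prove that training produces regular networks. The barriers measured in [6] are positive, and we do not claim that those networks satisfy our hypotheses. Some constants come from compactness, so we give no numerical values and no rate for the additive term. Theorem 2.5 allows scalar outputs. The bound in Theorem 3.1 contains the operator norm of the readout, so it is uniform in the width only when the number of outputs is at least proportional to the width.

## 2 Approximate layerwise equivariance

Throughout, $x\sim N(0,I_{m_0})$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|F\|=(\mathbb E|F(x)|^2)^{1/2}$. A network with hidden widths $m_1,\dots,m_L$, the largest of which is $m$, is given by

$$h^0=x,\qquad z^l=W_lh^{l-1}+\beta^l,\qquad h^l=\mathrm{ReLU}(z^l),\qquad f=z^{L+1}/\sqrt m .$$

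As in batch normalization, we parametrize the biases by the means $b^l=\mathbb Ez^l$, so that $z^l=W_l(h^{l-1}-\mathbb Eh^{l-1})+b^l$. For $\theta=(W_l,b^l)_{l\le L+1}$ put

$$\operatorname{dist}(\theta,\theta')^2=\frac1m\sum_{l=1}^{L+1}\big(|W_l-W_l'|^2+|b^l-b'^l|^2\big).$$

**Definition 2.1.** A network is *$(K,\mu)$-regular* if the following hold.

- **(R1)** $W_1,\dots,W_L$ have unit rows and operator norm at most $K$.
- **(R2)** The columns of $W_2,\dots,W_{L+1}$ have norm in $[1/K,K]$.
- **(R3)** Distinct rows of $W_l$, $l\le L$, satisfy $|\langle w_i,w_j\rangle|\le1-1/K$.
- **(R4)** All hidden neurons have $-K\le b^l_j\le-1/K$.
- **(R5)** The entries of $W_2,\dots,W_L$ have absolute value at most $\mu$.

Unit rows fix the rescaling symmetry of ReLU. Conditions (R2) and (R3) exclude unused and duplicated neurons, two degeneracies pointed out in [6]. No randomness or invertibility is assumed, and neurons may be strongly correlated.

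For example, Gaussian matrices of comparable dimensions with normalized rows, together with $b_j^l=-1$, are regular with high probability for $K=O(1)$ and $\mu=O(\sqrt{\log m/m})$. Normalized Sylvester–Hadamard matrices give regular networks that are layerwise equivariant under permutations of the index bits.

Unless stated otherwise, $c,C>0$ depend only on $K$ and $L$. The Gaussian Poincaré inequality $\operatorname{Var}F\le\|\nabla F\|^2$ gives $\|\operatorname{Cov}h^l\|_{\rm op}\le C$. With $u=h^{l-1}-h'^{l-1}$ we have

$$z^l-z'^l=(W_l-W_l')(h'^{l-1}-\mathbb Eh'^{l-1})+(b^l-b'^l)+W_l(u-\mathbb Eu).\tag{1}$$

Hence $\|z^l-z'^l\|\le C\sqrt m\operatorname{dist}(\theta,\theta')$ for $l\le L$.

Let a compact group $G$ have continuous orthogonal representations $\rho_0$ on the input and $\rho_{L+1}$ on the output. Define

$$(gf)(x)=\rho_{L+1}(g)f(\rho_0(g)^{-1}x),\qquad Qf=\int_G gf\,dg,\qquad \varepsilon=\|f-Qf\|.$$

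Thus $Qf$ is the test-time augmented network and $\varepsilon$ is the *equivariance error*. Note that $\|gf-f\|\le2\varepsilon$ for all $g$. Given permutation representations $\rho_1,\dots,\rho_L$ on the hidden layers, the *aligned copy*

$$\theta^g=\big(\rho_l(g)W_l\rho_{l-1}(g)^{-1},\ \rho_l(g)b^l\big)_{l\le L+1}$$

computes $gf$. The network is layerwise equivariant for these representations when $\theta^g=\theta$ for all $g$.

The next two examples show why (R4) and (R5) are present.

**Example 2.2.** Let $f(x)=m^{-1/2}\sum_j\mathrm{ReLU}(x_j)$, which violates only (R4). Let $(\tau x)_j=2\bar x-x_j$, where $\bar x$ is the mean coordinate. This is an orthogonal involution. With $s_j=1\{x_j<2\bar x\}$ we have $\sqrt m\,\partial_j(f\circ\tau)=2\bar s-s_j$, whose $L^2$ distance from $1\{x_j>0\}$ tends to zero. By the Poincaré inequality, $\varepsilon\to0$ as $m\to\infty$. Yet for $m\ge4$ every row of $W_1\tau$ has distance at least one from every row of $W_1=I$.

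**Example 2.3.** Let $L=2$, let all weight matrices be identities, and let the flip swap the two halves of the coordinates. Use $(\beta^1_j,\beta^2_j)=(-1,-2)$ on one half and $(-2,-1)$ on the other. Every coordinate computes $\mathrm{ReLU}(x_j-3)$, so $\varepsilon=0$. The network is $(2,1)$-regular, but no first-layer neuron has a twin.

### 2.1 From nearby functions to nearby weights

**Proposition 2.4.** *For all $K,L$ there are $c,C>0$ and a positive function $\omega$, with $\omega(\mu)\to0$ as $\mu\to0$, such that $(K,\mu)$-regular networks have the following properties.*

1. *If $\theta,\theta'$ have the same widths, then after permuting the hidden neurons of $\theta'$,*
$$\operatorname{dist}(\theta,\theta')\le C\big(\|f-f'\|+\omega(\mu)\big).$$
2. *Every hidden neuron satisfies $\mathbb P(|z_j^l|\le t)\le C(t+\omega(\mu))$ for all $t\ge0$.*
3. *If $\omega(\mu)<1$, distinct neurons of a hidden layer satisfy $\|z_i^l-z_j^l\|\ge c$.*

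The proof is in Appendices A–C. A high derivative of a smoothed network is a sum of tensors indexed by trees. We show that a tree that branches at least three ways at every level is almost orthogonal to all other trees. Its tensor can therefore be read from the function, and the weights can be read from finitely many such tensors.

### 2.2 From permutations to permutation representations

**Theorem 2.5.** *Let $\theta$ be $(K,\mu)$-regular, let $G$ be any compact group, and put $\delta=\varepsilon+\omega(\mu)$. After appending at most $C\delta^2m$ neurons with zero parameters to each hidden layer, there are permutation representations $\rho_1,\dots,\rho_L$ such that*

$$\operatorname{dist}(\theta^g,\theta)\le C\delta\qquad\text{for all }g\in G.$$

*In particular, $\bar\theta=\int_G\theta^g\,dg$ is layerwise equivariant and $\operatorname{dist}(\bar\theta,\theta)\le C\delta$. For finite $G$ no neurons need to be appended if $C$ may depend on $|G|$.*

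The proof is in Appendix D. Here and below, the normalization $m$ is kept when neurons are added. The linear rate is optimal, since (1) gives $\varepsilon\le C\sup_g\operatorname{dist}(\theta^g,\theta)$ whenever $\|W_{L+1}\|_{\rm op}\le K$.

For flips, the theorem supplies aligning permutations of order at most two. This property was an assumption in the derivation of Conjecture 3.2 of [6].

For connected groups, all permutation representations are trivial. If $\rho_0$ has no nonzero fixed vector, then $\bar W_1=0$ and so $\delta\ge c$. Regular networks with small $\mu$ cannot encode such a symmetry even approximately.

## 3 Test-time augmentation and the GCNN barrier

Now let $G$ be finite, and write $\operatorname{avg}_g$ for the average over $G$. Denote the weights and ordinary biases of $\theta^g$ by $W_l^g$ and $\beta^{g,l}$. Choose diagonal matrices $\Lambda_l=\operatorname{diag}(\lambda^l_j)$ that are constant on the orbits of $\rho_l$. The *partial merge* $f_\Lambda=s^{L+1}/\sqrt m$ is defined by $\hat h^{g,0}=x$ and

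$$\begin{aligned}\hat z^{g,l}&=W_l^g\hat h^{g,l-1}+\beta^{g,l},\qquad s^l=\operatorname{avg}_g\hat z^{g,l},\\ \hat h^{g,l}&=\mathrm{ReLU}(s^l)+\Lambda_l\big(\mathrm{ReLU}(\hat z^{g,l})-\mathrm{ReLU}(s^l)\big).\end{aligned}\tag{2}$$

This is an ordinary ReLU-network with $L$ hidden layers. Layer $l$ contains a neuron $s_j^l$ for every $j$, and $|G|$ further neurons $\hat z_j^{g,l}$ for every $j$ with $\lambda_j^l\ne0$.

It is layerwise equivariant when $k\in G$ acts on these neurons by $j\mapsto kj$ and $(g,j)\mapsto(kg,kj)$. Indeed, $W_l^{kg}=\rho_l(k)W_l^g\rho_{l-1}(k)^{-1}$, $\beta^{kg,l}=\rho_l(k)\beta^{g,l}$, and $\Lambda_l$ commutes with $\rho_l$.

The choice $\Lambda=I$ gives $Qf$. The choice $\Lambda=0$ gives the *plain merge* $f_0$, which averages weights and biases and has the original architecture.

**Theorem 3.1.** *For all $K$, $L$, $|G|$ and $\kappa>0$ there is $\delta_0>0$ with the following property. Let $\theta$ be $(K,\mu)$-regular with $\delta=\varepsilon+\omega(\mu)\le\delta_0$.*

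*(a) Some partial merge has at most $(1+\kappa)m_l$ neurons in each hidden layer $l$ and satisfies*

$$\|f_\Lambda-Qf\|\le\kappa\,\delta\,\|W_{L+1}\|_{\rm op}.\tag{3}$$

*(b) Suppose that some permutation representations give $\|W_l^g-W_l\|_{\rm op}\le\delta_0$ for all layers and $|b_j^{g,l}-b_j^l|\le\delta_0$ for all hidden neurons and all $g$. Then their plain merge satisfies (3).*

The proof is in Appendix E. Part (a) assumes nothing about the symmetry of the weights. Its difficulty is that a small Frobenius mismatch can be concentrated on a few neurons or a few singular directions, where a Taylor expansion does not apply. We leave the badly matched neurons unmerged, and use a small random sample of the others to correct the remaining error.

Let $R(f)=\mathbb E|f(x)-y|^2$ for square-integrable labels whose regression function $f^*=\mathbb E[y\mid x]$ is equivariant. All aligned copies then have the same risk. For flips, $R(f_0)-R(f)$ is the absolute GCNN barrier of [6], with loss in place of accuracy.

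**Corollary 3.2.** *Fix also $A\ge1$ and assume $\|W_{L+1}\|_{\rm op}\le K$. For sufficiently small $\delta_0$, the networks in Theorem 3.1 satisfy*

$$\|f_\Lambda-f^*\|\le(1+\kappa)\|f-f^*\|+\kappa\,\omega(\mu).$$

*If moreover $\omega(\mu)\le\varepsilon$ and $\|f-f^*\|\le A\varepsilon$, then*

$$-(1+\kappa)\varepsilon^2\le R(f_\Lambda)-R(f)\le-(1-\kappa)\varepsilon^2 .$$

*In particular, for $\kappa<1$ the GCNN barrier is negative in case (b).*

*Proof.* As observed in [9], $Q$ is an orthogonal projection fixing $f^*$, so $\|f-f^*\|^2=\|Qf-f^*\|^2+\varepsilon^2$. For any $\kappa'>0$, Theorem 3.1 lets us arrange that $e=f_\Lambda-Qf$ has $\|e\|\le\kappa'\delta$. The first claim follows from the triangle inequality. For the second,

$$R(f_\Lambda)-R(f)+\varepsilon^2=2\langle Qf-f^*,e\rangle+\|e\|^2,$$

which has absolute value at most $(4A\kappa'+4\kappa'^2)\varepsilon^2$. ∎

The first inequality bears on a question of Elesedy and Zaidi [9], who asked whether networks that are not layerwise equivariant can perform better. They can at low capacity [6, Appendix C]. An accurate regular network has asymptotically no such advantage.

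## 4 Conclusions and future work

In regular ReLU-networks, the equivariance error controls the distance to layerwise equivariance at a linear rate. This rate is enough to move test-time augmentation into weight space and to make the GCNN barrier negative. It remains open to remove the readout norm from (3), to treat non-Gaussian data, and to determine when training preserves regularity.

## A Tree tensors

In this appendix, constants may also depend on the number of leaves, the bounds on the vertex weights, and the derivative bounds of the activations. They never depend on any dimension.

We write $R[X]$ for the contraction of a tensor $R$ with a tensor $X$ on a subset of its slots. A family $(v_j)$ is *Bessel* if $|\sum_jt_jv_j|\le C|t|$ for all $t$. Such a family satisfies

$$\Big|\sum_jv_j\otimes R_j\Big|^2\le C\sum_j|R_j|^2,\qquad\sum_j|R[v_j]|^2\le C|R|^2.\tag{4}$$

A *tree* of height $l$ on $[n]=\{1,\dots,n\}$ is a chain of partitions $\mathcal T_0,\dots,\mathcal T_l$, each refining the next, from the singletons to $\{[n]\}$. The blocks of $\mathcal T_r$ are the vertices at level $r$. The tree is *full* if every vertex above level zero has at least three children.

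Take matrices $W_1,\dots,W_l$ of bounded operator norm and bounded vertex weights $\gamma_j^S$. For a leaf $S$, let $v_j^S$ be row $j$ of $W_1$. For a vertex $S$ at level $r\ge1$, define tensors with slots indexed by $S$ by

$$e_j^S=\gamma_j^S\bigotimes_{S'\text{ child of }S}v_j^{S'},\qquad v_i^S=\sum_j(W_{r+1})_{ij}\,e_j^S\quad(r<l).$$

All these families are Bessel by (4). A *tree tensor* is $\sum_ja_je_j^{[n]}$ with $|a|\le1$. It is a *test tensor* if the tree is full and the entries of $W_2,\dots,W_l$ are at most $\mu$ in absolute value.

For any two siblings $S,S'$, a tree tensor can be written as

$$\sum_jv_j^S\otimes v_j^{S'}\otimes R_j,\qquad\sum_j|R_j|^2\le C.\tag{5}$$

This is clear at the root. Moving down one level tensors the coefficient family with bounded tensors and applies a transposed weight matrix, which preserves the bound.

**Lemma A.1.** *Let $T$ be a test tensor on $\mathcal T$. Let $U$ be a tree tensor, possibly built from other matrices, on a tree $\mathcal U\ne\mathcal T$ with the same height and leaves. Then $|\langle T,U\rangle|\le C\mu$.*

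*Proof.* **Contractions.** Let $B$ be a non-root vertex of $\mathcal T$, and let $X$ be a unit tensor on a nonempty set $S\subset B$. We claim that

$$\sum_i|v_i^B[X]|^2\le C,\qquad\text{and}\qquad|v_i^B[X]|\le C\mu\ \text{ if }S\ne B.\tag{6}$$

For leaves this is clear. Otherwise, for each child $B_a$, view $v_j^{B_a}$ as a linear map $M_j^a$ from tensors on $B_a\cap S$ to tensors on $B_a\setminus S$. These maps are bounded, and $e_j^B[X]=\gamma_j^B(\bigotimes_aM_j^a)X$.

If $B_a$ meets $S$, induction gives $\|\sum_j(M_j^a)^TM_j^a\|_{\rm op}\le C$. Hence

$$\sum_j|e_j^B[X]|^2\le C\sum_j|(M_j^a\otimes I)X|^2\le C,$$

which proves the first claim.

If $S\ne B$, there are two *different* children $B_a$ meeting $S$ and $B_{a'}$ meeting $B\setminus S$. For a unit tensor $Y$ on $B\setminus S$, Cauchy–Schwarz and the first claim for these children give

$$\sum_j|\langle e_j^B,X\otimes Y\rangle|\le C\sum_j|(M_j^a\otimes I)X|\,|((M_j^{a'})^T\otimes I)Y|\le C.$$

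The coefficients defining $v_i^B$ are at most $\mu$, so the second claim follows.

**Comparing the trees.** We find siblings $S,S'$ in $\mathcal U$ and siblings $B,B'$ in $\mathcal T$ with

$$S\subsetneq B,\qquad S'\cap(B\cup B')=\emptyset.$$

Suppose first that some $\mathcal U_r$ does not refine $\mathcal T_r$, and take the least such $r$. Then a vertex of $\mathcal U_r$ has children $S,S'$ inside different blocks $B,B''$ of $\mathcal T_r$. Moreover $S$ lies inside one child of $B$, so $S\ne B$.

Otherwise take the greatest $r$ with $\mathcal U_r\ne\mathcal T_r$, and choose $S\in\mathcal U_r$ strictly inside some $B\in\mathcal T_r$. Choose $S'\in\mathcal U_r$ inside a sibling $B''$ of $B$. Then $S,S'$ are siblings because $\mathcal U_{r+1}=\mathcal T_{r+1}$.

In both cases $1\le r<l$, and fullness provides a sibling $B'\ne B''$ of $B$.

**The estimate.** By (5), write $U=\sum_jX_j\otimes Y_j\otimes Z_j$ at $S,S'$ and $T=\sum_pv_p^B\otimes v_p^{B'}\otimes R_p$. Apply Cauchy–Schwarz, then (4) for $(v_p^{B'})$, then (6), and finally (4) for $(Y_j)$:

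$$\begin{aligned}\langle T,U\rangle^2&\le C\sum_j|T[X_j\otimes Y_j]|^2\le C\sum_{j,p}|v_p^B[X_j]|^2\,|R_p[Y_j]|^2\\&\le C\mu^2\sum_p|R_p|^2\le C\mu^2.\qquad∎\end{aligned}$$

**Lemma A.2.** *Give a regular network a smooth activation $\sigma$. Let $\sigma$ and $\varphi$ have bounded derivatives of every positive order, and let $F=\sum_ja_j\varphi(z_j^l)$ with $|a|\le1$ and $l\le L$. For every test tensor $T$ on a tree $\mathcal T$ of height $l$,*

$$|\langle\mathbb E\nabla^nF-\bar U,\,T\rangle|\le C\mu.$$

*Here $\bar U$ is the tree tensor on $\mathcal T$ built from $a$ and the network's matrices. A vertex at level $r$ with $k$ children has weights $\mathbb E\sigma^{(k)}(z_j^r)$, with $\varphi$ in place of $\sigma$ at the root.*

*Proof.* By the chain rule, $\nabla^nF(x)=\sum_{\mathcal U}U_{\mathcal U}(x)$. Each tree of height $l$ on $[n]$ occurs once, with vertex weights $\sigma^{(k)}(z_j^r(x))$ and the same convention at the root. By Lemma A.1 we need only consider $\mathcal U=\mathcal T$.

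Mark the data of $T$ with tildes. Let $\Gamma^S_{ii'}=\langle v_i^S(x),\tilde v_{i'}^S\rangle$ and $\Omega^S_{jj'}=\langle e_j^S(x),\tilde e_{j'}^S\rangle$. At leaves, $\Gamma^S=W_1\tilde W_1^T$. At a vertex of level $r$ with children $S_1,\dots,S_k$,

$$\Omega^S=\operatorname{diag}(\sigma^{(k)}(z^r))\,(\Gamma^{S_1}\circ\dots\circ\Gamma^{S_k})\operatorname{diag}(\tilde\gamma^S),\qquad\Gamma^S=W_{r+1}\Omega^S\tilde W_{r+1}^T.\tag{7}$$

The entrywise product $\circ$ is submultiplicative in operator norm, so all these matrices have bounded operator norm.

Let $\partial$ be a derivative in a unit input direction. Since $|\partial z^r|\le C$, induction in (7) gives $|\partial\Gamma^S|\le C$. We claim that each entry of $\partial\Gamma^S$ is $O(\mu)$.

Differentiating the diagonal factor gives a term $\sum_jW_{ij}\,\partial z_j\,M_{ji'}$ with $\|M\|_{\rm op}\le C$, which is $O(\mu)$. Differentiating a factor $\Gamma$ gives a term bounded by

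$$C\mu\sum_{j,j'}|\partial\Gamma_{jj'}|\,|M_{jj'}|\,|\tilde W_{i'j'}|\le C\mu\,|\partial\Gamma|\Big(\sum_{j'}\tilde W_{i'j'}^2\sum_jM_{jj'}^2\Big)^{1/2}\le C\mu,$$

where now $M$ is the entrywise product of the other factors. This proves the claim.

Fix $j,j'$, and put $X_a=\Gamma_{jj'}^{S_a}$ and $Y_a=X_a-\mathbb EX_a$. The Poincaré inequality for $Y_a$ and $Y_a^2$ gives $\mathbb EY_a^2\le C\mu^2$ and $\mathbb EY_a^4\le C\mu^2\mathbb EY_a^2$. Thus $\mathbb E|Y_a|^3\le C\mu\,\mathbb EY_a^2$. Since $k\ge3$ and all factors are bounded, telescoping gives

$$\mathbb E\Big|\prod_aX_a-\prod_a\mathbb EX_a\Big|\le C\sum_{a,a'}\mathbb E\big[|Y_a|\big(Y_{a'}^2+(\mathbb EX_{a'})^2\big)\big]\le C\mu\sum_a\mathbb E(\Gamma_{jj'}^{S_a})^2.$$

The right side has row and column sums $O(\mu)$. By Schur's test, $\mathbb E\Omega^S$ is within $O(\mu)$ in operator norm of the matrix obtained by taking the expectation of each factor in (7) separately. Induction up the tree finishes the proof, since $\langle U_{\mathcal T},T\rangle=a^T\Omega^{[n]}\tilde a$. ∎

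We will combine these lemmas with Gaussian integration by parts and the orthogonality of Hermite polynomials [18]. For $n\ge1$ they give

$$|\langle\mathbb E\nabla^nF,T\rangle|^2\le\operatorname{Var}(F)\sum_{\pi\in S_n}\langle T,\pi T\rangle\le n!\operatorname{Var}(F)\,|T|^2,\tag{8}$$

where $\pi$ permutes the slots.

## B Stability for smoothed networks

Here the activation is $\sigma(t)=\sigma_\eta(t)=\mathbb E\,\mathrm{ReLU}(t+\eta\xi)$, where $\xi\sim N(0,1)$ and $0<\eta\le1$. The parameters $(W_l,b^l)$ are unchanged.

The constants $c,C$, and those implied by $\lesssim$, **do not depend on $\eta$**. We write $o(1)$ for terms that vanish as $\mu\to0$ with $\eta$ fixed, uniformly over regular networks. We assume that $\mu$ is small depending on $\eta$.

### B.1 Two auxiliary lemmas

**Lemma B.1.** *Let $(v_j)$ and $(v_j')$ be Bessel families of equal size with norms at least $c$. Suppose that within each family, distinct members span lines at angle at least $c$. Then there is $k_0$, depending only on these constants, such that after one reordering of $(v_j')$,*

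$$\sum_j|a_j\otimes v_j^{\otimes k}-a_j'\otimes v_j'^{\otimes k}|^2\le4\Big|\sum_j\big(a_j\otimes v_j^{\otimes k}-a_j'\otimes v_j'^{\otimes k}\big)\Big|^2$$

*for all $k\ge k_0$ and all vectors $a_j,a_j'$.*

*Proof.* Normalize both families. Pair two vectors if their lines meet at angle less than $c/3$. This divides the union into pairs and singletons, which we call clusters. Lines from different clusters have angle at least $c/3$. Let $V_P$ be the span of the $k$-th powers in cluster $P$.

For a pair $v\ne v'$, with signs chosen so that $\langle v,v'\rangle\ge0$, put $Y=(v^{\otimes k}-v'^{\otimes k})/|v-v'|$. Then $|Y|\ge1$, and the cosine of its angle with $v^{\otimes k}$ lies in $[0,1/\sqrt2]$. Also, $Y$ telescopes into $k$ elementary unit tensors. Every unit vector of $V_P$ is therefore a combination of elementary unit tensors with total absolute coefficient at most $2k$, each having all but at most one factor in $\pm P$.

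Let $r_{PP'}$ be the largest absolute inner product between two clusters. Unit vectors of $V_P$ and $V_{P'}$ have inner product at most $4k^2r_{PP'}^{k-2}$. The Bessel bound gives $\sum_{P'}r_{PP'}^2\le C$, so for large $k$

$$\sum_{P'\ne P}4k^2r_{PP'}^{k-2}\le Ck^2\cos(c/3)^{k-4}\le\tfrac12 .$$

Thus $|\sum_Py_P|^2\ge\frac12\sum_P|y_P|^2$ for $y_P\in V_P$, and this remains true with vector coefficients. Matching the singletons of the two families arbitrarily costs another factor two. ∎

For $A\ge1$, let $\mathcal P_A$ be the set of laws of random variables $Z$ with mean in $[-K,-1/K]$, variance at most $A$, and

$$|\mathbb Ee^{isZ}|\le\sqrt{k!}\,(A/|s|)^k\qquad(k\ge3,\ s\ne0).\tag{9}$$

This set is weakly compact. By Fourier inversion, its members have densities $p_Z$ that vanish at infinity and satisfy $\sup|p_Z^{(r)}|\le C_A^{r+1}\sqrt{(r+3)!}$. These densities are therefore entire. Each derivative is jointly continuous in the law and the argument, by dominated convergence. Put

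$$\alpha_k(Z,t)=\frac{d^k}{dt^k}\,\mathbb E\,\mathrm{ReLU}(Z+t)=(-1)^kp_Z^{(k-2)}(-t).$$

**Lemma B.2.** *For every $k_0\ge3$ there are $k_1$ and $c_1>0$, depending only on $k_0,A,K$, with the following property. Write $\alpha=(\alpha_k)_{k_0\le k\le k_1}$. For $Z,Z'\in\mathcal P_A$ and $|t|\le K$, the two-column matrices*

$$\big(\alpha(Z,0),\ ((-1)^k\alpha_k(Z',0))_k\big),\qquad\Big(\alpha(Z,0),\ \frac{\alpha(Z,t)-\alpha(Z,0)}t\Big)$$

*have both singular values at least $c_1$. At $t=0$ the quotient means the derivative.*

*Proof.* First use all $k\ge k_0$. A linear relation in the first matrix makes $ap_Z+a'p_{-Z'}$ a polynomial, and hence zero. If the relation is nontrivial, $Z$ and $-Z'$ have the same law. This contradicts the signs of their means.

A relation in the second matrix similarly gives $ap_Z+a'(p_Z(\cdot-t)-p_Z)/t=0$. Taking Fourier transforms, $a+a'(e^{ist}-1)/t=0$ for all $s$ near zero, so $a=a'=0$.

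In each case independence is witnessed by finitely many rows and persists in a neighbourhood of $(Z,Z',t)$. Compactness finishes the proof. ∎

### B.2 Signatures of neurons

We choose finite intervals $I_1,\dots,I_L$ of integers at least three, depending only on $K$ and $L$. Let $v_j^1$ be row $j$ of $W_1$, and define

$$\alpha_{jk}^l(t)=\mathbb E\sigma^{(k)}(z_j^l+t),\qquad e_j^l(t)=\bigoplus_{k\in I_l}\alpha_{jk}^l(t)\,(v_j^l)^{\otimes k},\qquad v_i^{l+1}=\sum_j(W_{l+1})_{ij}\,e_j^l(0).$$

We omit $t$ when it is zero and $l$ when it is clear, and write $\alpha_j=(\alpha_{jk})_{k\in I_l}$. Expanding the direct sums, $\sum_ja_je_j^l(t)$ has a bounded number of components. For $|a|\le1$, each is a test tensor of the form $\bar U$ in Lemma A.2.

**Lemma B.3.** *The intervals can be chosen so that the following hold for $l\le L$.*

1. *The family $(v_j^l)$ satisfies the assumptions of Lemma B.1, with $\min I_l\ge k_0$. Also $c|a|\le|\sum_ja_je_j^l|\le C|a|$.*
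2. *$\mathbb P(|z_j^l|\le t)\le Ct+o(1)$, uniformly in $t\ge0$.*
3. *For $|t|\le K$ we have $|\alpha_j|\ge c$ and $|\alpha_j(t)|\le C$. For every real $\gamma$ and every neuron $j'$ in layer $l$ of another regular network,*

$$|\alpha_j-\gamma((-1)^k\alpha'_{j'k})_k|\ge c,\qquad|\alpha_j-\gamma\alpha_j(t)|\ge c|t|.\tag{10}$$

*Proof.* The family $(v_j^1)$ satisfies the assumptions by (R1) and (R3). Suppose that $(v_j^l)$ does.

Choose a component $v$ of $v_j^l$ with $|v|\ge c$, and let $n_0$ be its number of slots. For $k\ge3$, the tensor $T=v^{\otimes k}$ is a test tensor. At most $k!(n_0!)^k$ permutations preserve its tree. All others contribute $o(1)$ to (8), by Lemma A.1. Applying Lemma A.2 and (8) to $F=e^{isz_j^l}$ gives

$$|s|^k\,|v|^{2k}\,|\mathbb Ee^{isz_j^l}|\le\sqrt{k!(n_0!)^k}\,|v|^k+o(1).$$

The means and variances of the $z_j^l$ are bounded. So along any sequence with $\mu\to0$, a subsequence of $z_j^l$ converges in law to some $Z$. Both $Z$ and $Z+\eta\xi$ belong to $\mathcal P_A$, with $A$ independent of $\eta$. Since the densities are bounded, this proves 2.

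Along the subsequence, $\alpha_{jk}(t)\to\alpha_k(Z+\eta\xi,t)$ uniformly for $|t|\le K$, and the same holds for the $t$-derivatives. Take $k_0\ge3$ from Lemma B.1, $k_1$ from Lemma B.2, and $I_l=[k_0,k_1]$. The singular value bounds then hold for the network's coefficients, with $c_1/2$, once $\mu$ is small. They imply 3. For the last inequality, use

$$|\alpha_j-\gamma\alpha_j(t)|\ge c(|1-\gamma|+|\gamma t|),\qquad|t|\le|\gamma t|+K|1-\gamma|.$$

Finally, (4) and Lemma B.1 with $a_j'=0$ give the bounds on $\sum_ja_je_j^l$. If $l<L$, the vectors $v_i^{l+1}$ are thus the images of the rows of $W_{l+1}$ under a bi-Lipschitz linear map. Conditions (R1) and (R3) continue the induction. ∎

For two regular networks, let $F=\sum_ja_j\sigma(z_j^l+t)$ and $F'=\sum_ja_j'\sigma(z_j'^l)$, with $|t|\le K$. Then

$$\Big|\sum_ja_je_j^l(t)-\sum_ja_j'e_j'^l\Big|\le C\sqrt{\operatorname{Var}(F-F')}+o(1)(|a|+|a'|).\tag{11}$$

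To see this, scale so that $|a|+|a'|=1$, and let $T,T'$ be corresponding components. Lemma A.2 gives $|T-T'|^2=\langle\mathbb E\nabla^n(F-F'),T-T'\rangle+o(1)$. Now apply (8).

### B.3 Recovering the weights

Put $N=\sqrt m\,(\|f-f'\|+o(1))$. We show that $\sqrt m\operatorname{dist}(\theta,\theta')\lesssim N$ after permutations.

**From the output to the input.** We find permutations and scalars $c\le|\lambda_i^l|\le C$ such that

$$\sum_i|v_i^l-\lambda_i^lv_i'^l|^2\lesssim N^2.\tag{12}$$

For $l=L+1$ this holds with $\lambda_i=1$, by (11) applied to each output and by (R2).

Suppose it holds for $l+1$. Let $a_j,a_j'$ be the columns of $W_{l+1}$ and $\operatorname{diag}(\lambda^{l+1})W_{l+1}'$. The left side of (12) is then $|\sum_j(a_j\otimes e_j^l-a_j'\otimes e_j'^l)|^2$. By Lemma B.1 we can reorder layer $l$ of $\theta'$ so that

$$\Delta_j=|a_j\otimes e_j-a_j'\otimes e_j'|\qquad\text{satisfies}\qquad\sum_j\Delta_j^2\lesssim N^2.$$

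Choose $k$ with $|\alpha_{jk}|\ge c$, and project one factor of the $k$-th power onto $(v_j')^\perp$. This shows that $v_j$ is within $C\Delta_j$ of the line through $v_j'$. Hence $|v_j-\lambda_jv_j'|\lesssim\Delta_j$ for a suitable sign in $\lambda_j=\pm|v_j|/|v_j'|$. This is (12) for $l$.

**From the input to the output.** Assume that the parameters of layers below $l$ differ by $O(N)$. Assume also that $r_j=|w_j-\lambda_jw_j'|$, for the rows of $W_l$ and $W_l'$, satisfies $\sum_jr_j^2\lesssim N^2$. For $l=1$ this is (12).

Put $E_j=\Delta_j+r_j$ and $s_j=\operatorname{sign}\lambda_j$. The rows are unit vectors, so $\big||\lambda_j|-1\big|\le r_j$ and $|v_j-s_jv_j'|\lesssim E_j$. Substitute this into the definition of $\Delta_j$ and pair with $a_j\otimes v_j^{\otimes k}$. We get

$$|\alpha_{jk}-\gamma_js_j^k\alpha_{jk}'|\lesssim E_j,\qquad\gamma_j=\langle a_j,a_j'\rangle/|a_j|^2.$$

If $s_j=-1$, then $E_j\ge c$ by (10). As all the quantities involved are bounded, for either sign we obtain

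$$|w_j-w_j'|+|v_j-v_j'|+|\alpha_j-\gamma_j\alpha_j'|\lesssim E_j.\tag{13}$$

In particular $|W_l-W_l'|\lesssim N$.

Next let $t_j=b_j'^l-b_j^l$ and $H_j=E_j+\|z_j+t_j-z_j'\|+o(1)$. By (1), $\sum_jH_j^2\lesssim N^2$. Inequality (11) for single neurons gives $|e_j(t_j)-e_j'|\lesssim H_j$. Together with (13) this gives $|\alpha_j(t_j)-\alpha_j'|\lesssim H_j$, and then $|\alpha_j-\gamma_j\alpha_j(t_j)|\lesssim H_j$. By (10), $|t_j|\lesssim H_j$, so $|b^l-b'^l|\lesssim N$.

We now have $\|z_j-z_j'\|\lesssim H_j$, and (11) gives $|e_j-e_j'|\lesssim H_j$. Therefore $|a_j-a_j'|\lesssim\Delta_j+|e_j-e_j'|\lesssim H_j$. This says that $|W_{l+1}-\operatorname{diag}(\lambda^{l+1})W_{l+1}'|\lesssim N$, which is the assumption for $l+1$.

At the output, $\lambda^{L+1}=1$ and $|b^{L+1}-b'^{L+1}|\le\sqrt m\|f-f'\|$. We have proved

$$\operatorname{dist}(\theta,\theta')\le C\|f-f'\|+o(1)\tag{14}$$

for smoothed networks, with $C$ independent of $\eta$.

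## C Proof of Proposition 2.4

The Gaussian logarithmic Sobolev inequality [14] states that $\operatorname{Ent}(u^2)\le2\|\nabla u\|^2$. Let $|\zeta|\le1$ and $\mathbb E\zeta^2\le p<1$. Apply the entropy inequality $\mathbb E[u^2Y]\le\operatorname{Ent}(u^2)+\|u\|^2\log\mathbb Ee^Y$ with $Y=\zeta^2\log(1/p)$. Since $\mathbb Ee^Y\le2$,

$$\|\zeta u\|^2\le\frac{2(\|u\|^2+\|\nabla u\|^2)}{\log(1/p)}.\tag{15}$$

We now work with sequences of networks, whose dimensions may vary, and suppress the sequence index.

- A sequence of vector-valued functions $u$ is *tame* if, for every $\kappa>0$, there is a sequence $\tilde u$ with $\limsup\|u-\tilde u\|\le\kappa$ and with $\|\tilde u\|+\|\nabla\tilde u\|$ bounded. The Jacobian is measured in Frobenius norm.
- A sequence of random diagonal matrices $E$ is *negligible* if its entries are uniformly bounded and $\max_j\|E_{jj}\|\to0$.
- A sequence $z$ is *diffuse* if $\limsup\max_j\mathbb P(|z_j|\le t)\le Ct$ for all $t>0$.

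Tameness is preserved by sums, by centering, and by deterministic matrices of bounded operator norm.

**Lemma C.1.** *Let $u$ be tame. Let $z,z'$ have $C$-Lipschitz coordinates, with $z$ diffuse.*

1. *If $E$ is negligible, then $\|Eu\|\to0$.*
2. *$Du$ is tame, where $D=\operatorname{diag}(1\{z_j>0\})$.*
3. *If $u=(z-z')/N$ for positive numbers $N$, then $(\mathrm{ReLU}(z)-\mathrm{ReLU}(z'))/N$ is tame.*

*Proof.* For 1, apply (15) to the coordinates of $\tilde u$ and sum.

For 2, let $\chi_t$ be the linear ramp from $0$ at $-t$ to $1$ at $t$. For fixed $t$, the vector $(\chi_t(z_j)\tilde u_j)_j$ and its Jacobian have bounded norm. By (15), it is asymptotically within $2\kappa$ of $Du$ when $t$ is small.

For 3, write the vector as $\tilde Du$, with $\tilde D$ diagonal and with entries in $[0,1]$. At most $O(N^2/t^4)$ indices have $\|z_j-z_j'\|>t^2$. For fixed $t$, the vector restricted to these indices already has bounded Jacobian norm. For the other indices, $\tilde D_{jj}=\chi_t(z_j)$ unless $|z_j|\le t$ or $|z_j-z_j'|>t$. This event has asymptotic probability at most $Ct+t^2$, and we conclude as in 2. ∎

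**Lemma C.2.** *Let $\theta,\theta'$ be sequences satisfying (R1), with activations ReLU and $\sigma_\eta$ respectively. Suppose that $\eta\to0$, where $\eta=0$ is allowed, and that $\|W_l-W_l'\|_{\rm op}\to0$ and $\max_j|b_j^l-b_j'^l|\to0$ for $l\le L$. If one of the two sequences has diffuse hidden pre-activations, then for $l\le L$*

$$\max_j\|z_j^l-z_j'^l\|\to0,\qquad\|\operatorname{Cov}(h^l-h'^l)\|_{\rm op}\to0.$$

*Proof.* Use induction on $l$. The first limit follows from (1) and the second limit for $l-1$. Thus both sequences are diffuse up to layer $l$. If $D_r,D_r'$ are the diagonal matrices of activation derivatives, then $D_r-D_r'$ is negligible for $r\le l$.

For any sequence of unit vectors $a$, put $q_l=a$ and $q_{r-1}=W_r^TD_rq_r$. These vectors are tame by Lemma C.1. Telescoping gives

$$\nabla\langle a,h^l-h'^l\rangle=\sum_{r\le l}\Big[(\nabla z'^r)^T(D_r-D_r')q_r+(\nabla h'^{r-1})^T(W_r-W_r')^TD_rq_r\Big].$$

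Every term tends to zero in $L^2$. The Poincaré inequality gives the second limit. ∎

*Proof of Proposition 2.4.* Compare a regular ReLU-network with its own smoothing. For every $\kappa>0$ there is $\eta>0$ such that both quantities in Lemma C.2 are at most $\kappa$ for all sufficiently small $\mu$. Otherwise we could choose counterexamples with $\eta\to0$, and with $\mu$ so small that the smoothed networks are diffuse by Lemma B.3. This would contradict Lemma C.2.

For this $\eta$, smoothing changes $f$ by at most $K\sqrt\kappa$, by (R2) and because the output mean is unchanged. Thus (14) gives $\operatorname{dist}(\theta,\theta')\le C\|f-f'\|+C\sqrt\kappa+o(1)$ for the ReLU-networks. As $\kappa$ is arbitrary, this proves 1. Lemma B.3 and Chebyshev's inequality give 2 in the same way.

For smoothed networks and $l\ge2$, (11) gives $c\le|v_i^l-v_j^l|\le C\|z_i^l-z_j^l\|+o(1)$. A small fixed $\kappa$ transfers this to ReLU. For $l=1$, claim 3 follows from (R3).

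When $\mu$ is too large for these arguments, set $\omega(\mu)=1$. All three claims are then immediate. ∎

## D Proof of Theorem 2.5

If $\omega(\mu)\ge1$, trivial representations suffice. Otherwise apply Proposition 2.4 to $f$ and $gf$. The latter is computed by a regular network, obtained by transforming only the first and last layers. We get permutations $\pi_g$ in every hidden layer that bring this network within $C\delta$ of $\theta$.

Fix a layer. Its pre-activations form a set $Z=\{z_j\}\subset L^2$, which is $6r$-separated for a constant $r>0$. The group acts isometrically and continuously on $L^2$ by $(gz)(x)=z(\rho_0(g)^{-1}x)$. By (1),

$$\sum_j\|gz_j-z_{\pi_g(j)}\|^2\le C\delta^2m.$$

So for each $g$, all but $M=O(\delta^2m)$ of these distances are less than $r$.

Call $j$ *good* if $gz_j$ has distance less than $r$ from $Z$ for a set of $g$ of Haar measure greater than $1/2$. At most $2M$ neurons are not good. Let $Y$ be the union of the orbits of the good $z_j$.

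For any $y,y'\in Y$, some $g$ brings both within distance less than $r$ of $Z$. Hence $\|y-y'\|<2r$ or $\|y-y'\|>4r$. The first alternative therefore defines a $G$-invariant equivalence relation. The set $X$ of its classes is finite because $Y$ is compact. The good neurons lie in distinct classes, so we regard them as points of the $G$-set $X$.

If $j$ and $\pi_g(j)$ are good and $\|gz_j-z_{\pi_g(j)}\|<r$, then $gj=\pi_g(j)$ in $X$. For each $g$ this covers all but $5M$ neurons. Let $n_O$ count the good neurons in an orbit $O\subset X$. For $j\in O$ and Haar-random $g$, the point $gj$ is uniform on $O$. Counting the good neurons that are sent to a point which is not a good neuron gives

$$\sum_On_O\,\frac{|O|-n_O}{|O|}\le5M.\tag{16}$$

Keep the orbits with $n_O>|O|/2$, and append a zero neuron for each of their missing points. Let $G$ fix all neurons outside these orbits. By (16), at most $10M$ neurons are appended, and at most $10M$ good neurons lie in discarded orbits.

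The resulting representation $\rho_l(g)$ differs from $\pi_g$, extended by the identity, in $O(M)$ places. Each hidden neuron has bounded incoming weights, outgoing weights and mean. Replacing $\pi_g$ by $\rho_l(g)$ thus moves the parameters by $O(\sqrt{M/m})=O(\delta)$.

For finite $G$ we may instead keep only the orbits with $n_O=|O|$. By (16) this discards at most $5|G|M$ good neurons and appends none.

Finally, $\theta\mapsto\theta^g$ is a linear isometric action. The average $\bar\theta$ is therefore a fixed point within $C\delta$ of $\theta$. ∎

## E Proof of Theorem 3.1

It suffices to consider sequences with $\delta\to0$ and to prove that the error is $o(\delta)\|W_{L+1}\|_{\rm op}$. Constants may now depend on $|G|$ and $\kappa$. Use the representations of Theorem 2.5 without appended neurons.

Put $N=\delta\sqrt m$, so that $|W_l^g-W_l|+|b^{g,l}-b^l|=O(N)$. Write $u\approx u'$ if $\|u-u'\|=o(N)$, where the norm also averages over $\Lambda$ when it is random. In each hidden layer, let $z^g,h^g$ be the pre-activations and activations of $\theta^g$, and put

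$$\bar z=\operatorname{avg}_gz^g,\qquad u^g=z^g-\bar z,\qquad y_j=\sum_g|z_j^g-z_j|,\qquad D=\operatorname{diag}(1\{z_j>0\}).$$

By Proposition 2.4, $\mathbb P(|z_j|\le t)\le C(t+\delta)$, so $z$ is diffuse.

The sequence $(z^{g,l}-z^l)/N$ is tame, by induction on $l$. Indeed, the first two terms of (1) and their Jacobians have norm $O(N)$, and the third is handled by Lemma C.1(3). Consequently

$$\|y\|=O(N),\qquad\|Ey\|=o(N)\ \text{ for every negligible }E.\tag{17}$$

### E.1 The partial merge

**Choosing the neurons.** Fix constants $M$ large and $p$ small. Call an orbit *heavy* if it contains a neuron with $\|y_j\|>M\delta$, and *light* otherwise. Set $\lambda=1$ on heavy orbits. Independently for every light orbit in every layer, set $\lambda=1/p$ with probability $p$, and $\lambda=0$ otherwise.

By (17), the expected number of extra neurons is $O((M^{-2}+p)m)$. Conditions (R1) and (R2) imply $m_l\ge cm$. We can therefore fix $M$ and $p$ so that all the width bounds hold with probability at least $1/2$.

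**The sampling noise.** Let $\gamma=\delta^{9/10}$ and $\tilde u_j^g=u_j^g\,1\{y_j\le\gamma\}$. Define $n^{g,1}=0$ and

$$q^{g,l}=D_l\big[(\Lambda_l-I)\tilde u^{g,l}+\Lambda_ln^{g,l}\big],\qquad n^{g,l+1}=W_{l+1}q^{g,l}.$$

The matrices in this recursion do not depend on $g$, and $\operatorname{avg}_g\tilde u^g=0$. Hence

$$\operatorname{avg}_gn^{g,l}=0.\tag{18}$$

Unrolling the recursion gives $q^{g,l}=\sum_{r\le l}B_r(\Lambda_r-I)\tilde u^{g,r}$. Here $B_r$ has bounded operator norm and depends only on $x$ and $\Lambda_{r+1},\dots,\Lambda_l$. Condition on these variables and pair the $r$-th term with a fixed unit vector $a$. The result is a linear combination of independent, centered, bounded variables, one for each light orbit. Its squared coefficients sum to $O(\gamma^2)$, because $|\tilde u_j^g|\le2\gamma$. Therefore

$$\mathbb E\langle a,q^{g,l}\rangle^4\le C\gamma^4.\tag{19}$$

**Tracking the error.** We show by induction that $\hat z^{g,l}\approx z^{g,l}+n^{g,l}$ for $l\le L$. This is exact for $l=1$.

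Assume it in layer $l$. Then $s\approx\bar z$ by (18), and (2) gives

$$\hat h^g-h^g\approx(I-\Lambda)\big(\mathrm{ReLU}(\bar z)-\mathrm{ReLU}(z^g)\big)+\Lambda\big(\mathrm{ReLU}(z^g+n^g)-\mathrm{ReLU}(z^g)\big).$$

Put $\nu_j=\sum_g|n_j^g|$ and $A_j=\{|z_j|\le y_j+\nu_j\}$. Outside $A_j$, every argument of ReLU in coordinate $j$ has the sign of $z_j$. That coordinate of the right side then equals

$$D_{jj}\big[(\lambda_j-1)u_j^g+\lambda_jn_j^g\big].$$

On $A_j$, it differs from this expression by at most $C\nu_j$ for heavy $j$, and by at most $C(\nu_j+y_j)$ for light $j$.

The rows of $W_l$ are unit vectors, so $\mathbb E\nu_j^4\le C\gamma^4$ by (19). Splitting at $|z_j|=\gamma^{2/3}$ gives

$$\mathbb P(A_j)\le C\gamma^{2/3}+C\gamma^{-4/3}\|y_j\|^2.$$

This is $O(\gamma^{2/3})$ for each light $j$, and also on average over all $j$. By Cauchy–Schwarz,

$$\sum_j\mathbb E[\nu_j^21_{A_j}]\le C\gamma^2\sum_j\mathbb P(A_j)^{1/2}\le C\gamma^{7/3}m=C\delta^{21/10}m=o(N^2).$$

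Restricted to light neurons, the diagonal matrices with entries $\mathbb P(A_j\mid x)^{1/2}$ and $1\{y_j>\gamma\}$ are negligible. By (17), both the terms $y_j1_{A_j}$ and the replacement of $u^g$ by $\tilde u^g$ therefore cost $o(N)$. We conclude that $\hat h^{g,l}-h^{g,l}\approx q^{g,l}$.

Now

$$\hat z^{g,l+1}-z^{g,l+1}-n^{g,l+1}=W_{l+1}^g\big(\hat h^{g,l}-h^{g,l}-q^{g,l}\big)+(W_{l+1}^g-W_{l+1})\,q^{g,l}.$$

The first term has norm $o(N)\|W_{l+1}\|_{\rm op}$. Applying (19) row by row, the second has norm at most $C\gamma|W_{l+1}^g-W_{l+1}|=o(N)$. This completes the induction.

For $l=L$, average the last identity over $g$. By (18), and since $\|W_{L+1}\|_{\rm op}\ge1/K$, we obtain

$$\sqrt m\,\|f_\Lambda-Qf\|=o(N)\,\|W_{L+1}\|_{\rm op}$$

in mean square over $\Lambda$. By Markov's inequality, some realization satisfies both this bound and the width bounds. This proves (a).

### E.2 The plain merge

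For (b), we may assume that the differences bounded in its hypothesis also tend to zero. By Lemma C.2, $\max_j\|y_j\|\to0$. In Appendix D every neuron is then good, and the action constructed there is the given one. So (17) holds for the given representations.

We show that $s^l\approx\bar z^l$ when $\Lambda=0$. This is exact for $l=1$. Coordinate $j$ of $\operatorname{avg}_gh^g-\mathrm{ReLU}(\bar z)$ is at most $2y_j1\{|z_j|\le y_j\}$ in absolute value. These indicators form a negligible matrix. By (17) and the induction hypothesis,

$$\operatorname{avg}_gh^{g,l}\approx\mathrm{ReLU}(s^l),\qquad\|h^{g,l}-\mathrm{ReLU}(s^l)\|=O(N).$$

Finally,

$$\bar z^{l+1}-s^{l+1}=W_{l+1}\big(\operatorname{avg}_gh^{g,l}-\mathrm{ReLU}(s^l)\big)+\operatorname{avg}_g(W_{l+1}^g-W_{l+1})\big(h^{g,l}-\mathrm{ReLU}(s^l)\big).$$

The two terms have norms $o(N)\|W_{l+1}\|_{\rm op}$ and $o(N)$. This continues the induction, and for $l=L$ it proves (3). ∎
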